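# Shift Compatibility as a Statistical Regularizer: A Square-Root Law for Calibrated MPC Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective tube MPC fits an error tube to sampled trajectories and requires it to be shift-compatible, so that the previous plan can be reused. With $p$ fixed facet directions and horizon $H$, a fully optimized tube has $pH$ parameters, and the standard a priori certificates charge for all of them. We show that shift compatibility removes most of this charge when the data are $N$ independent records of a strictly stationary disturbance, with arbitrary temporal dependence and tails. The least shift-compatible tube containing the data has mean escape probability at most $p(\sqrt{2H}+1)/(N+1)$. We also give a high-confidence certificate that holds simultaneously for all shift-compatible tubes discarding at most $r$ records. For fixed $p$, $r$ and confidence, we determine the worst-case coefficient of $1/N$ for every ancillary gain: it has order $\log H$ if the error dynamics are nilpotent, and order $\sqrt H$ otherwise. The upper and lower bounds agree within a universal constant when $r+\ln(1/\beta)\ge p$, where $1-\beta>3/4$ is the confidence. Without stationarity, or without shift compatibility, order $H$ is needed in general. Under a checkable contraction condition, a small inflation of the tube replaces the horizon under the square root by a settling time.

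**Index Terms.** Stochastic MPC, tube MPC, recursive feasibility, scenario optimization, sample complexity, stationary processes.

## I. Introduction

Tube-based model predictive control (MPC) tightens its constraints by sets that are meant to contain the prediction error. If each plan starts from the measured state, these sets must be linked across time for the shifted plan to remain feasible [2]. In the collective tube MPC of Calafiore [1], the sets are learned from complete error trajectories, and the link is imposed as a constraint called *shift compatibility*. There it is a deterministic requirement, kept apart from the statistical certificate. This paper asks whether it also changes the amount of data needed.

The question arises as soon as all cross-sections are optimized. The design program of [1] then has $pH$ variables, and scenario theory [3], [4] certifies a risk of order $(pH+r+\ln(1/\beta))/N$. Linear growth in the horizon is also found in sampled reachable sets and tubes [5], including the recent construction in [6]. The usual remedy is to fix the shape beforehand and calibrate one scale [7]–[9], as the revised version of [1] does. Its certificate does not depend on $H$, but it does not apply to the optimizer of the full program.

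Several other results reduce the count. Support-rank arguments exploit constraints that involve few decision directions or few uncertain parameters [10], [11]. They give a horizon-free count for the first prediction step, but not for the joint escape event. Certificates based on the observed number of support trajectories [12], [13] are available only after the data are seen, and do not predict how large that number will be. To our knowledge, no a priori bound sublinear in $H$ was known for the fully optimized tube under arbitrary temporal dependence.

Our argument moves escapes backward in time. Suppose a disturbance leaves a shift-compatible tube and its first sample lies in the first cross-section. Deleting that sample gives a disturbance that leaves the tube one step earlier, by at least the same amount. Under stationarity, each such step loses at most the first-step risk. It therefore suffices to certify the tube on a sparse time grid, and balancing the two costs produces the square root.

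The main contributions are as follows:

1. For stationary disturbances, we certify every feasible point of the design program, including those found by heuristic discarding (Theorem 1).
2. We prove lower bounds for every gain and template. They match in the horizon always, and in all parameters under the conditions of Theorem 2.
3. We derive a settling-time certificate for slightly inflated tubes, and a deployment bound in which the horizon term is paid once (Corollaries 2 and 3).

Some ingredients are classical. The grid estimates use statistically equivalent blocks [14], [15] and Clarkson–Shor thinning [16], and are instances of stable compression [17]. That stationarity restricts the timing of hitting times and maxima goes back to [18] and is developed in [19]. Our logarithmic term uses the covering and transference argument behind ergodic maximal inequalities [20]. The square-root example is modeled on the number of maximal points of a uniform sample in a triangle [21].

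Section II states the problem and Section III reduces it to sparse grids. Sections IV and V prove the upper and lower bounds. Section VI gives the consequences for MPC, and Sections VII and VIII discuss limitations and conclude.

## II. Problem Setup

### A. Error dynamics and template tubes

Fix a horizon $H\ge2$ and a closed-loop matrix $A_K=A+BK\in\mathbb R^{n\times n}$. Write $[N]=\{1,\dots,N\}$. A disturbance $w=(w_0,w_1,\dots)$ generates the prediction errors
$$e_t(w)=\sum_{j=0}^{t-1}C_jw_{t-1-j},\qquad C_j=A_K^j .$$
If $\sigma w=(w_1,w_2,\dots)$ is the shifted disturbance, then
$$e_{t+1}(w)=C_tw_0+e_t(\sigma w).\tag{1}$$

A *template* consists of distinct unit vectors $g_1,\dots,g_p$ that positively span $\mathbb R^n$. The *box template* consists of the $2n$ signed coordinate vectors. A *tube* $S=(S_1,\dots,S_H)$ has nonempty sections of the form
$$S_t=\{e:\ g_\ell^\top e\le\alpha_{t\ell},\ \ell\in[p]\}.$$
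These are compact polytopes, and $h_{S_t}$ denotes the support function. Following [1, Sec. IV-B], the tube is *shift-compatible* if
$$C_tS_1\oplus S_t\subseteq S_{t+1},\qquad 1\le t<H.\tag{2}$$
It *accepts* $w$ if $e_t(w)\in S_t$ for all $t\in[H]$.

### B. Calibration data and design problem

**Assumption 1 (Stationary records).** The records $w^1,\dots,w^N$ and the fresh disturbance $w$ are independent with a common law $\mathsf P$, under which $\sigma w$ and $w$ have the same distribution. The matrix $A_K$ and the template are fixed in advance.

No mixing, ergodicity or moment condition is imposed, and only the first $H$ samples of each record are used. We write $\mathbb P^N$ and $\mathbb E$ for probability and expectation over the records. The *risk* of a tube is
$$V(S)=\mathsf P\{S\text{ does not accept }w\}.$$

Fix a discard budget $0\le r<N$. Let $\mathcal F_{N,r}$ be the set of shift-compatible tubes that accept at least $N-r$ records. The polytopic design program of [1] minimizes a tightening cost over this set, subject also to terminal inclusions. We study
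$$V_{N,r}=\sup_{S\in\mathcal F_{N,r}}V(S).$$
An upper bound on $V_{N,r}$ applies to any cost, any solver and any additional constraints.

### C. Complexity parameters

Throughout, $0<\beta<1/4$. The *memory* $\nu_\ell$ of facet $\ell$ is the number of $j\in\{0,\dots,H-1\}$ with $g_\ell^\top A_K^j\ne0$. These indices are exactly $0,\dots,\nu_\ell-1$. Put
$$\Lambda=\sum_{\ell=1}^p\nu_\ell,\qquad L=r+\ln\frac1\beta,$$
$$\kappa=L+\sqrt{(L+p)\Lambda}+p\ln H.\tag{3}$$
Always $p\le\Lambda\le pH$. If $A_K$ is nilpotent, that is, if the gain is deadbeat, then $\Lambda\le pn$. Otherwise $\Lambda\ge H$, because the template spans $\mathbb R^n$.

**Remark 1 (General impulse responses).** Sections III and IV use only that $C_0$ is the identity and that $g_\ell^\top C_j=0$ for $\nu_\ell\le j<H$. They hold for any matrices $C_j$ and integers $\nu_\ell\in[H]$ with these properties. In particular, one may always take $\nu_\ell=H$.

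## III. The Least Shift-Compatible Tube

### A. Closed form

For a nonempty compact set $W$, define
$$c_{t\ell}(W)=\sum_{j=0}^{t-1}h_W(C_j^\top g_\ell),$$
$$Y_{t\ell}(w;W)=g_\ell^\top e_t(w)-c_{t\ell}(W),\qquad Z_{t\ell}(w;W)=\max_{1\le s\le t}Y_{s\ell}(w;W),$$
with $Y_{0\ell}=0$. Thus $Y_{t\ell}$ is the excess of the error over its worst-case value for disturbances in $W$. By (1),
$$w_0\in W\quad\Longrightarrow\quad Y_{t\ell}(w;W)\le Y_{t-1,\ell}(\sigma w;W).\tag{4}$$

For nonempty $I\subseteq[N]$, let
$$W_I=\Big\{e:\ g_\ell^\top e\le\max_{i\in I}g_\ell^\top w_0^i,\ \ell\in[p]\Big\},\qquad M_{t\ell}(I)=\max_{i\in I}Z_{t\ell}(w^i;W_I).$$
Let $\hat S(I)$ be the tube with offsets $\alpha_{t\ell}=c_{t\ell}(W_I)+M_{t\ell}(I)$. This is the box closure recursion of [1], solved for a general template.

**Lemma 1 (Least tube).** *The tube $\hat S(I)$ is shift-compatible and accepts the records in $I$. It is contained, section by section, in every tube with these two properties. Moreover, $\hat S_1(I)=W_I$ and $0=M_{1\ell}(I)\le\dots\le M_{H\ell}(I)$.*

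*Proof.* We have $h_{W_I}(g_\ell)=\max_{i\in I}g_\ell^\top w_0^i$. Hence $M_{1\ell}=0$ and $\hat S_1=W_I$. Monotonicity of $M_{t\ell}$ and acceptance of the records follow from the definitions. For $x\in W_I$ and $y\in\hat S_t$,
$$g_\ell^\top(C_tx+y)\le c_{t+1,\ell}+M_{t\ell}\le c_{t+1,\ell}+M_{t+1,\ell},$$
which is (2).

Now let $S$ be shift-compatible and accept the records in $I$. Then $S_1\supseteq W_I$, so (2) shows that $h_{S_t}(g_\ell)-c_{t\ell}(W_I)$ is nondecreasing in $t$. This quantity is at least $Y_{t\ell}(w^i;W_I)$ for each $i\in I$. It is therefore at least $M_{t\ell}$, and $\hat S_t\subseteq S_t$. ∎

It follows that
$$V_{N,r}=\max_{|I|\ge N-r}V(\hat S(I)).\tag{5}$$
For $r=0$, the single tube $\hat S([N])$ minimizes every monotone tightening cost over $\mathcal F_{N,0}$.

### B. Reduction to sparse time grids

For a set $\Gamma\subseteq[H]\times[p]$ of time–facet pairs, put
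$$U_I(\Gamma)=\mathsf P\{Z_{t\ell}(w;W_I)>M_{t\ell}(I)\text{ for some }(t,\ell)\in\Gamma\}.$$
We use the first step, an arithmetic grid of spacing $m\ge1$, and a geometric grid:
$$\begin{aligned}
\Gamma_0&=\{1\}\times[p],\\
\Gamma_m&=\{(t,\ell):\ t\le\nu_\ell,\ t\in\{1,m+1,2m+1,\dots\}\},\\
\Gamma_*&=\Gamma_0\cup\{(\nu_\ell+2^j-1,\ell):\ \nu_\ell<H,\ j\ge0,\ \nu_\ell+2^j-1\le H\}.
\end{aligned}$$
All three contain $\Gamma_0$, and $U_I(\Gamma_0)=\mathsf P\{w_0\notin W_I\}$. Their sizes satisfy
$$|\Gamma_0|=p,\qquad|\Gamma_m|\le p+\Lambda/m,\qquad|\Gamma_*|\le p(2+\log_2H).\tag{6}$$

The next lemma is the central step. It holds for every realization of the records.

**Lemma 2 (Grid reduction).** *If $\mathsf P$ is stationary, then for every nonempty $I$ and every $m\ge1$,*
$$V(\hat S(I))\le(m-1)\,U_I(\Gamma_0)+U_I(\Gamma_m)+2\,U_I(\Gamma_*).\tag{7}$$
*The last term can be omitted when all $\nu_\ell=H$.*

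*Proof.* We suppress $I$, and write $W=W_I$ and $\eta=\mathsf P\{w_0\notin W\}$. An escape means $Y_{t\ell}(w)>M_{t\ell}$ for some $(t,\ell)$. Call it *early* if $t\le\nu_\ell$ and *late* otherwise.

*Early escapes.* For $j\ge0$ define
$$F_j=\{w:\ Y_{t\ell}(w)>M_{t+j,\ell}\text{ for some }\ell\text{ and some }1\le t\le\nu_\ell-j\}.$$
Then $F_0$ is the event of an early escape. Suppose $w\in F_j$, with witness $(t,\ell)$, and $w_0\in W$. By (4),
$$Y_{t-1,\ell}(\sigma w)>M_{t+j,\ell}\ge0.$$
Hence $t\ge2$, and $(t-1,\ell)$ witnesses $\sigma w\in F_{j+1}$. Stationarity gives $\mathsf P(F_j)\le\eta+\mathsf P(F_{j+1})$, so
$$\mathsf P(F_j)\ge\mathsf P(F_0)-j\eta.\tag{8}$$
Furthermore, a witness $(t,\ell)$ of $F_j$ satisfies
$$Z_{u\ell}\ge Y_{t\ell}>M_{t+j,\ell}\ge M_{u\ell},\qquad t\le u\le t+j.\tag{9}$$
For $j=m-1$, one of these pairs $(u,\ell)$ lies in $\Gamma_m$. Therefore $\mathsf P(F_0)\le(m-1)\eta+U(\Gamma_m)$.

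*Late escapes.* These involve only facets with $\nu_\ell<H$, for which
$$Y_{\nu_\ell+k,\ell}(w)=Y_{\nu_\ell,\ell}(\sigma^kw),\qquad0\le k\le H-\nu_\ell.\tag{10}$$
Let $d(w)$ be the largest number $2^j$ such that some facet of this kind satisfies
$$\nu_\ell+2^j-1\le H\quad\text{and}\quad Y_{\nu_\ell,\ell}(w)>M_{\nu_\ell+2^j-1,\ell}.$$
Set $d(w)=0$ if there is no such number. Put $d_k=d(\sigma^kw)\le H$ and
$$G_a=\{k<a\,d_k\text{ for some }k\ge0\},\qquad a=1,2.$$

Given a late escape at time $\nu_\ell+k$, choose $j$ with $2^j\le k+1<2^{j+1}$. By (10) and monotonicity of $M$, we have $d_k\ge2^j>k/2$. So every late escape lies in $G_2$.

Conversely, suppose $k<d_k=2^j$. Then (10) gives $Z_{u\ell}(w)>M_{u\ell}$ for some $\ell$ and $u=\nu_\ell+2^j-1$. So $\mathsf P(G_1)\le U(\Gamma_*)$.

It remains to prove $\mathsf P(G_2)\le2\mathsf P(G_1)$. For an integer $T>2H$, let
$$\mathcal D_a=\mathbb Z\cap\bigcup_{k=0}^{T-1}(k-a\,d_k,\ k].$$
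Each nonempty interval forming $\mathcal D_1$ lies in a maximal run of consecutive integers of $\mathcal D_1$. Extending every run to the left by its own length covers $\mathcal D_2$. Hence $|\mathcal D_2|\le2|\mathcal D_1|$.

The set $\mathcal D_1$ has at most $H$ negative elements, and each of its elements $i\ge0$ satisfies $\sigma^iw\in G_1$. For $0\le i\le T-2H$, the relation $\sigma^iw\in G_2$ implies $i\in\mathcal D_2$. Taking expectations under $\mathsf P$ yields
$$(T-2H)\,\mathsf P(G_2)\le2\big(H+T\,\mathsf P(G_1)\big).$$
Divide by $T$ and let $T\to\infty$. ∎

## IV. Finite-Sample Certificates

### A. Risk on a grid

For $1\le s\le N$, define
$$B_{N,s}(\varepsilon)=\sum_{j=0}^{s-1}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j},\qquad\varepsilon_{N,s}(\beta)=\inf\{\varepsilon\in[0,1]:B_{N,s}(\varepsilon)\le\beta\}.$$
The scores $Z_{t\ell}$ depend on the data through $W_I$. This costs nothing further on a grid that contains $\Gamma_0$.

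**Lemma 3 (Grid certificate).** *Let $\Gamma\supseteq\Gamma_0$ be fixed, with $|\Gamma|=s$, and let $0<\varepsilon<1$.*

*(i) We have*
$$\mathbb P^N\Big\{\max_{|I|\ge N-r}U_I(\Gamma)>\varepsilon\Big\}\le2^{s+2r}e^{-N\varepsilon/4}.$$

*(ii) If $s\le N$, then $\mathbb P^N\{U_{[N]}(\Gamma)>\varepsilon\}\le B_{N,s}(\varepsilon)$.*

*Proof.* Let $\mathcal A(I)$ be the set of $w$ with $Z_{t\ell}(w;W_I)\le M_{t\ell}(I)$ for all $(t,\ell)\in\Gamma$. It contains the records in $I$, and its complement has probability $U_I(\Gamma)$.

(i) For each $(t,\ell)\in\Gamma$, select an index in $I$ attaining $M_{t\ell}(I)$. This gives $I_0\subseteq I$ with $|I_0|\le s$. Whenever $I_0\subseteq J\subseteq I$, the indices selected for $\Gamma_0$ ensure $W_J=W_I$, and hence $\mathcal A(J)=\mathcal A(I)$.

Choose $J\subseteq[N]$ by independent fair coin tosses. Let $E$ be the event that $J\ne\emptyset$, that $U_J(\Gamma)>\varepsilon$, and that at most $r$ records lie outside $\mathcal A(J)$.

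Suppose the sample admits an $I$ with $|I|\ge N-r$ and $U_I(\Gamma)>\varepsilon$. Then $I_0\subseteq J\subseteq I$ has probability at least $2^{-s-r}$ over the coins, and it implies $E$.

On the other hand, condition on $J$ and its records. The remaining records are independent, so the conditional probability of $E$ is at most
$$\Pr\{\mathrm{Bin}(N-|J|,\varepsilon)\le r\}\le2^r(1-\varepsilon/2)^{N-|J|}.$$
Averaging over $J$ gives $\Pr(E)\le2^r(1-\varepsilon/4)^N$. Comparing the two estimates proves (i).

(ii) Attach independent uniform tie-breakers to all records, and list $\Gamma$ with $\Gamma_0$ first. In $s$ successive steps, remove the remaining record with the highest score. The first $p$ scores are $g_\ell^\top w_0$. The records removed in those steps determine $W_{[N]}$, and the later scores are $Z_{t\ell}(w;W_{[N]})$. Accept a new record if it ranks below the removed record at every step. Every accepted record lies in $\mathcal A([N])$.

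By induction over the steps, this rule, trained on a subsample of size at least $s$, accepts all omitted records exactly when the subsample contains the $s$ records removed from the full sample. In that case it removes the same records. A rule with these properties has rejection probability distributed as $\mathrm{Beta}(s,N-s+1)$; see [1, Sec. III-C], or [14], [15] for this construction. The upper tail of that law is $B_{N,s}$. ∎

### B. Certificate for the optimized tube

**Theorem 1 (Square-root certificate).** *Let Assumption 1 hold.*

*(i) With probability at least $1-\beta$,*
$$V_{N,r}\le\frac{26\,\kappa}{N}.$$

*(ii) For any fixed integer $m\ge1$ with $p\lceil H/m\rceil\le N$, with probability at least $1-\beta$,*
$$V_{N,0}\le(m-1)\,\varepsilon_{N,p}(\beta/2)+\varepsilon_{N,\,p\lceil H/m\rceil}(\beta/2).\tag{11}$$

*(iii) The mean risk satisfies*
$$\mathbb E\,V_{N,0}\le\frac{p\,(\sqrt{2H}+1)}{N+1}.$$

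*Proof.* (i) Put $R=\sqrt{(L+p)\Lambda}$ and $m=\lceil\sqrt{\Lambda/(L+p)}\rceil$. Apply Lemma 3(i) to each of the three grids, with failure probability $\beta/3$. Since $\ln(3/\beta)\le2\ln(1/\beta)$, with probability at least $1-\beta$ we have
$$U_I(\Gamma)\le\frac{3|\Gamma|+8L}{N}\tag{12}$$
for all three grids and all $|I|\ge N-r$. By (5)–(7),
$$\begin{aligned}
NV_{N,r}&\le8R+(3p+3R+8L)+(12p+9p\ln H+16L)\\
&=24L+11R+15p+9p\ln H.
\end{aligned}$$
Since $p\le R$, this is at most $26\kappa$.

(ii) Take all $\nu_\ell=H$, so that $|\Gamma_m|=p\lceil H/m\rceil$. Combine Lemma 2 with Lemma 3(ii) for $\Gamma_0$ and $\Gamma_m$.

(iii) Take all $\nu_\ell=H$ and $I=[N]$, and use the notation in the proof of Lemma 2. Then $\mathsf P(F_0)=V_{N,0}$. By (9), on $F_j$ at least $j+1$ pairs satisfy $Z_{u\ell}>M_{u\ell}$. The number of such pairs is therefore at least $\sum_{j<m}\mathbf 1_{F_j}$. By (8),
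$$\mathsf P(F_j\cap\{w_0\in W\})\ge V_{N,0}-(j+1)\eta.$$
Summing over $j<m$ gives
$$mV_{N,0}-\frac{m(m+1)}2\,\eta\le\sum_{u,\ell}\mathsf P\{w_0\in W,\ Z_{u\ell}(w;W)>M_{u\ell}\}.$$

Regard $w$ as record $N+1$. If $w_0\in W$, then $W=W_{[N+1]}$, which is symmetric in the $N+1$ records. Each event on the right thus makes $w$ the strict maximizer of $Z_{u\ell}(\,\cdot\,;W_{[N+1]})$. By exchangeability, its expected probability is at most $1/(N+1)$. Likewise $\mathbb E\eta\le p/(N+1)$. Hence
$$\mathbb E\,V_{N,0}\le\frac p{N+1}\Big(\frac{m+1}2+\frac Hm\Big).$$
Choose $m=\lceil\sqrt{2H}\rceil$. ∎

**Remark 2 (Role of the grids).** The grids appear only in the analysis. The tube keeps all $pH$ optimized offsets and is neither rounded nor enlarged. The quantity $\kappa$ never exceeds a constant times the classical $L+pH$, and it is of smaller order when $H$ is large and $L\ll pH$.

## V. Lower Bounds

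### A. An escape lemma

Our examples are laws on finitely many labeled sequences, called *atoms*. Some atoms are marked as *exposed*, including all those with $w_0\ne0$.

Some atoms are chosen as *targets*. Each target $w$ comes with a pair $(t,\ell)$ such that $g_\ell^\top e_t(w)>0$. An unexposed atom $w'$ *blocks* this target if
$$\max_{1\le s\le t}g_\ell^\top e_s(w')\ge g_\ell^\top e_t(w).$$

**Lemma 4 (Escaping mass).** *Let the targets have total probability $\tau$. Suppose the blockers of each target have total probability at most $1/(8N)$.*

*(A) If $N\ge L$ and the exposed atoms have total probability at most $L/(8N)$, then $\mathbb P^N\{V_{N,r}\ge\tau/2\}>\beta$.*

*(B) Suppose $A_K$ is a multiple of the identity, the template is the box, and each atom takes values on one coordinate axis. If the exposed atoms on each axis have total probability at most $1/(8N)$, then $\mathbb P^N\{V_{N,0}\ge\tau/2\}\ge1/2$.*

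*Proof.* (A) Let $b\le1/8$ be the exposed probability and $X$ the number of exposed records. We first show that $\mathbb P^N\{X\le r\}>2\beta$. If $r\ge\ln(1/\beta)$, then $\mathbb EX\le r/4$, and Markov's inequality gives probability at least $3/4$. Otherwise $Nb\le\frac14\ln(1/\beta)$, and
$$\mathbb P^N\{X=0\}\ge e^{-2Nb}\ge\sqrt\beta>2\beta.$$

Condition on the set of exposed indices, assumed to have size at most $r$, and let $I$ be its complement. Then $W_I=\{0\}$ and all $c_{t\ell}$ vanish. A target therefore escapes $\hat S(I)$ unless a record in $I$ blocks it. This has conditional probability at most $1/(8(1-b))\le1/4$. By Markov's inequality, with conditional probability at least $1/2$ the blocked targets have mass at most $\tau/2$.

(B) Take $I=[N]$. Here $c_{t\ell}(W_I)$ depends only on the extent of $W_I$ along the axis of $g_\ell$, and atoms on other axes have $g_\ell^\top e_s=0$. A target thus escapes unless some record blocks it or is exposed on that axis. This has probability at most $1/4$, and Markov's inequality applies again. ∎

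### B. Sharpness for every gain

**Theorem 2 (Lower bound).** *Let $N\ge H(L+p)$ and $\chi=\min\{1,L/p\}$. For every $A_K$ and every template, there is a finitely supported stationary law such that*
$$\mathbb P^N\Big\{V_{N,r}\ge\frac{\chi\,\kappa}{1000\,N}\Big\}>\beta.$$
*If $A_K$ is a multiple of the identity and the template is the box, the same holds with $\chi=1$.*

*Proof.* We construct one law for each term of (3). The first claim uses Lemma 4(A). The second claim differs from it only when $L<p$. In that case we set $\chi=1$ and use Lemma 4(B) in Steps 2 and 3, together with $V_{N,r}\ge V_{N,0}$. In all three steps, the exposed atoms are exactly those with $w_0\neq0$.

*Step 1: the term $L$.* Let $w\equiv g_1$ with probability $L/(8N)$, and $w\equiv0$ otherwise. The first atom is a target with $(t,\ell)=(1,1)$ and has no blocker. Lemma 4(A) gives the level $L/(16N)$.

*Patterns.* A *pattern* is a list $u=(u_0,\dots,u_H)$ with a weight $\lambda_u$. Pad it with zeros to length $2H$ and repeat it periodically. For each offset $-H\le k<H$, give probability $\lambda_u$ to the atom
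$$w_t=u_{(t-k)\bmod2H}.$$
Give the remaining probability to the zero sequence. This law is stationary, and it is well defined when $2H\sum_u\lambda_u\le1$. For the weights below, that follows from $N\ge H(L+p)$. At times $0\le t<H$, the atom equals $u_{t-k}$ if $0\le t-k\le H$ and is zero otherwise.

A *doublet* $x$ at time $i$ consists of the pulses $x$ and $-A_Kx$ at times $i$ and $i+1$. For $i\ge0$, it adds $x$ to $e_{i+1}$ and affects no other error. For $i<0$, it has no effect unless $i=-1$ and $A_Kx\ne0$, in which case the atoms below are exposed.

The template vectors are distinct and have unit length, so $g_\ell^\top g_{\ell'}<1$ for $\ell\ne\ell'$. Below, $\delta>0$ is chosen small enough to preserve the finitely many strict inequalities used.

*Step 2: the term $p\ln H$.* For $\ell\in[p]$ and $1\le i\le\lfloor\log_2H\rfloor$, take the pattern consisting of the doublet $(1+\delta i)g_\ell$ at position $0$, with weight $\chi2^{-i}/(32N)$.

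Only the offsets $0$ and $-1$ can be exposed. In case (A), their total probability is at most $\chi p/(16N)\le L/(8N)$. In case (B), it is at most $1/(8N)$ on each axis.

The targets are the atoms $(\ell,i,k)$ with $1\le k<2^i$, with time $k+1$ and facet $\ell$. A blocker must have the form $(\ell,i',k')$ with $i'\ge i$ and $1\le k'\le k$. These have total probability at most
$$2^i\cdot\frac{2\cdot2^{-i}}{32N}=\frac1{16N}.$$
The targets have mass $\tau\ge\chi p\lfloor\log_2H\rfloor/(64N)$. Lemma 4 gives the level $\chi p\ln H/(256N)$.

*Step 3: the term $R=\sqrt{(L+p)\Lambda}$.* Put $Q=\max\{L,p\}$. If $Q>\Lambda$, then $Q=L$ and $R\le\sqrt2L$, so Step 1 already gives the level $R/(23N)$. Otherwise let
$$m=\lfloor\sqrt{\Lambda/Q}\rfloor,\qquad\lambda=\frac{\chi Q}{48N\Lambda}.$$
Then $1\le m\le\lfloor\sqrt H\rfloor\le H/2$.

For $\ell\in[p]$ and $0\le j<\nu_\ell$, let $v_{\ell j}$ be the multiple of $(A_K^j)^\top g_\ell$ for which
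$$g_\ell^\top A_K^jv_{\ell j}=j+1.$$
Pattern $(\ell,j)$ is the sum of a small pulse $\delta v_{\ell j}$ at position $0$ and the doublet $g_\ell$ at position $j$. Each of these $\Lambda$ patterns has weight $\lambda$.

At most three offsets of each pattern are exposed. In case (A), $\chi Q=L$, so their total probability is at most $3\Lambda\lambda=L/(16N)$. In case (B), $Q=p$ and each axis carries $2\Lambda/p$ patterns, giving at most $1/(8N)$ on each axis.

For an unexposed atom $(\ell',j',k')$, the value $g_\ell^\top e_s$ with $s\in[H]$ is as follows:

- It is $1+\delta(j'+1)$ if $\ell'=\ell$, $s=k'+j'+1$ and $k'\ge1$.
- It is $1$ if $\ell'=\ell$, $s=k'+j'+1$ and $k'<0$, because the small pulse precedes the window.
- In all other cases it is at most $\max\{0,\max_{\ell''\ne\ell}g_\ell^\top g_{\ell''}\}+O(\delta)<1$.

Choose as targets the atoms $(\ell,j,k)$ with
$$1\le k\le m,\qquad0\le j<\min\{\nu_\ell,H-m\},$$
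with time $k+j+1\le H$ and facet $\ell$. By the list above, a blocker must satisfy
$$\ell'=\ell,\qquad k'\ge1,\qquad j'\ge j,\qquad k'+j'\le k+j.$$
There are at most $k(k+1)/2\le m^2$ such atoms. Their total probability is at most $m^2\lambda\le1/(48N)$.

Since $H-m\ge H/2$, there are at least $m\Lambda/2$ targets. Hence
$$\frac\tau2\ge\frac{\chi Qm}{192N}\ge\frac{\chi\sqrt{Q\Lambda}}{384N}\ge\frac{\chi R}{544N}.$$

Finally, choose the law with the largest of the three levels. That level is at least $\chi\kappa/((16+256+544)N)$. ∎

Let $s^\star(H)$ be the least number $s$ such that $\mathbb P^N\{V_{N,r}>s/N\}\le\beta$ for all $N>r$ and all stationary laws. Theorems 1 and 2, with the bounds on $\Lambda$ in Section II-C, give the following.

**Corollary 1 (Deadbeat dichotomy).** *We have $\chi\kappa/1000\le s^\star(H)\le26\kappa$. For fixed $A_K$, template, $r$ and $\beta$, as $H\to\infty$,*
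$$s^\star(H)=\begin{cases}\Theta(\log H),&\text{if }A_K\text{ is nilpotent},\\ \Theta(\sqrt H),&\text{otherwise}.\end{cases}$$

**Remark 3 (The bound is attained by optimizers).** Minimize $\sum_{t,\ell}\omega_{t\ell}h_{S_t}(g_\ell)$ over $\mathcal F_{N,r}$, with positive weights. Every optimizer is one of the tubes $\hat S(I')$. It is thus contained in $\hat S([N])$, which covers case (B).

In case (A), $N>2r$, so on $\{X\le r\}$ every feasible tube has $0\in S_1$. The finite support allows only finitely many tubes $\hat S(I')$. For large enough first-step weights, an optimizer therefore has $S_1=\{0\}$ and rejects every exposed record. It is then contained in the tube used in Lemma 4, and its risk is at least as large.

### C. Fixed risk levels and necessity of the hypotheses

Theorem 2 requires $N$ to be large relative to $H$. The next result, proved in the Appendix, shows that order $\sqrt H$ records are needed even for a fixed risk level below $1/5$ and a stable scalar system.

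**Proposition 1 (All sample sizes).** *Let $n=1$, $A_K=1/2$ and $H\ge16$. For every $N\ge1$ there is a stationary law such that*
$$\mathbb P^N\Big\{V_{N,0}\ge\min\Big\{\frac15,\frac{\sqrt H}{120N}\Big\}\Big\}\ge\frac12.$$

**Remark 4 (Both hypotheses are needed).** First drop stationarity, take $r=0$, and let $N\ge\max\{pH,L\}$. For $\ell\in[p]$ and $2\le t\le H$, give probability $1/(8N)$ to a single doublet $(1+\delta t)g_\ell$ at time $t-1$. Give the remaining probability to zero. No atom is exposed, and each doublet is blocked only by itself. For every $A_K$, Lemma 4 gives risk at least $p(H-1)/(16N)$ with probability greater than $\beta$.

Next keep stationarity and drop (2). Take $A_K=0$, the box template, and disturbance entries that are independent and identically distributed with a continuous law. The sample envelope has mean risk
$$1-\Big(\frac{N-1}{N+1}\Big)^{nH}\sim\frac{pH}N\qquad(N\to\infty).$$

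## VI. Consequences for MPC

### A. A small margin replaces the horizon by the settling time

For a stable gain, the square-root examples rely on very small differences between errors. A modest inflation absorbs such differences.

**Corollary 2 (Settling-time certificate).** *Let Assumption 1 hold and fix $\nu\in[H]$. With probability at least $1-\beta$, the following holds for all $S\in\mathcal F_{N,r}$ and all $\delta\in[0,1)$. If $0\in S_1$ and*
$$\pm A_K^\nu S_{t-\nu}\subseteq\delta S_t,\qquad\nu<t\le H,\tag{13}$$
*then, with $\gamma=(1+\delta)/(1-\delta)$, the shift-compatible tube $\gamma S$ satisfies*
$$V(\gamma S)\le\frac{26}N\Big(L+\sqrt{(L+p)p\nu}+p\ln H\Big).$$

*Proof.* Let $\tilde e_t$ be the errors generated by the truncated response $\tilde C_j=A_K^j\mathbf 1\{j<\nu\}$. Then $\tilde e_t=e_t$ for $t\le\nu$, and $\tilde e_t=e_t-A_K^\nu e_{t-\nu}$ for $t>\nu$.

Since $0\in S_1$, condition (2) makes the sections nested. Hence $(1+\delta)S$ is shift-compatible for $\tilde C$. By (13), it contains the truncated errors of every record accepted by $S$. By Remark 1, Theorem 1(i) with $\Lambda=p\nu$ bounds the probability that $\tilde e_t\notin(1+\delta)S_t$ for some $t$.

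Outside that event, $e_t\in\gamma S_t$ for $t\le\nu$. For $t>\nu$, induction and (13) give
$$e_t=\tilde e_t+A_K^\nu e_{t-\nu}\in(1+\delta+\gamma\delta)S_t=\gamma S_t.\qquad∎$$

The integer $\nu$ is chosen before calibration, while $\delta$ may be computed from the fitted tube. If $S_\nu$ contains a centered ball of radius $\rho_-$ and $S_H$ lies in one of radius $\rho_+$, then (13) holds with $\delta=\|A_K^\nu\|\rho_+/\rho_-$. Any terminal inclusions must be checked for $\gamma S$.

### B. Repeated use

The prediction window at update $k$ is driven by $\sigma^kw$. A union bound over $T$ updates would multiply the whole certificate by $T$. Shift compatibility avoids this.

**Corollary 3 (Deployment bound).** *Under Assumption 1, with probability at least $1-\beta$, every $S\in\mathcal F_{N,r}$ and every $T\ge1$ satisfy*
$$\mathsf P\{S\text{ rejects }\sigma^kw\text{ for some }0\le k<T\}\le\frac{(T-1)(3p+8L)+26\kappa}N.$$

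*Proof.* By (1) and (2), if $w_0\in S_1$ and $S$ accepts $\sigma w$, then $S$ accepts $w$. By backward induction, all $T$ windows are accepted when the last one is accepted and $w_0,\dots,w_{T-2}\in S_1$. Stationarity bounds the failure probability by
$$(T-1)\,\mathsf P\{w_0\notin S_1\}+V(S).$$
On the event (12), the first probability is at most $(3p+8L)/N$, and $V(S)\le26\kappa/N$. ∎

Given initial feasibility and the terminal conditions of [1], acceptance of these windows implies recursive feasibility and horizon safety at each update [1, Sec. V]. The probability in Corollary 3 refers to a fresh mission. It requires no assumption on the risk conditional on the closed-loop history.

### C. Numerical values

Table I compares (11) with the classical certificate for $p=4$, $N=2500$, $\beta=0.05$ and $r=0$. Both columns certify the same tube. The entries are approximate evaluations of the formulas, with no simulation involved.

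**Table I. Certified risk of the least shift-compatible tube**

| $H$ | Classical $\varepsilon_{N,pH}(\beta)$ | Bound (11) | $m$ |
|---|---|---|---|
| 15 | 0.029 | 0.019 | 3 |
| 100 | 0.17 | 0.051 | 7 |
| 400 | 0.66 | 0.10 | 16 |

## VII. Discussion

Formula (3) shows that confidence and discarding interact with the memory through the term $\sqrt{L\Lambda}$, and Theorem 2 shows that this interaction is real. Each discard can relax the first section, which controls how far an escape can be moved backward. With a nonsingular $A_K$, the gain over the classical order therefore disappears once $r$ is comparable to $pH$, unless a margin is added as in Corollary 2.

The results have three limitations. First, the lower bounds are worst-case statements about the design program. A particular law may behave much better, and a calibrator with a fixed shape keeps its horizon-free certificate. Second, the records must be independent of one another and the template fixed in advance. Third, when $L<p$ and the dynamics are coupled, our bounds differ by the factor $p/L$, apart from constants. We do not know the exact dependence on $p$ in that regime. The constants $26$ and $1000$ are not optimized.

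## VIII. Conclusion

The inclusion that makes a calibrated tube recursively feasible also limits how much it can overfit. For independent stationary records, and with the other parameters fixed, the worst-case complexity of the fully optimized tube grows as the square root of the horizon. It grows logarithmically exactly when the gain is deadbeat. These certificates apply to the existing design program without changing the tube or the online controller.

## Appendix: Proof of Proposition 1

Put
$$m=\lfloor\sqrt H\rfloor,\quad H'=\lfloor H/2\rfloor,\quad D=\max\{24N,m+1\},\quad\delta=\frac1{H2^H}.$$
Since $H\ge16$, we have $2^D>2^{\sqrt H}\ge H$. Draw $(j,k)$ uniformly from $[H']\times\{0,\dots,D-1\}$, and define
$$x_t=\begin{cases}1+\delta j,&t\equiv k+j+1\pmod D,\\ \delta H\,2^{\,j-((t-k-1)\bmod D)},&\text{otherwise}.\end{cases}$$
Call the times in the first case *peaks*. The disturbance $w_t=x_{t+1}-x_t/2$ is stationary, and it produces $e_t=x_t-2^{-t}x_0$.

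Mark an atom as exposed if $k=0$ or if time $0$ or $1$ is a peak. All other atoms have $w_0=0$. The exposed probability is at most $3/D\le1/(8N)$.

For an unexposed atom, $x_0=\delta H2^{j+k+1-D}$. At a peak $t$, therefore,
$$e_t=1+\delta j-\delta H\,2^{k+j+1-t-D}.$$
Away from peaks, $e_t\le\delta H2^j<1$. These formulas give three facts:

- $e_t<1$ for $t<k+j+1$.
- $e_{k+j+1}>1+\delta(j-1)$.
- $e_t\le1+\delta j$ for all $t$.

Take as targets the unexposed atoms with $1\le k\le m$, with time $k+j+1\le H$ and the facet $g=1$. A blocker $(j',k')$ must satisfy $k'\ge1$, $j'\ge j$ and $k'+j'\le k+j$. There are at most $m^2\le3H'$ such atoms, with total probability at most $3/D\le1/(8N)$.

For each $j$, at least $m-2$ values of $k$ give targets, so $\tau\ge(m-2)/D$. Since $m\ge4$, we have $m-2\ge\frac25(m+1)>\frac25\sqrt H$. Hence
$$\frac\tau2\ge\min\Big\{\frac15,\frac{\sqrt H}{120N}\Big\},$$
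and Lemma 4(B) completes the proof. ∎

## References

[1] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339, 2026.

[2] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[4] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

[5] L. Hewing and M. N. Zeilinger, "Scenario-based probabilistic reachable sets for recursively feasible stochastic model predictive control," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[6] V. Sivaramakrishnan *et al.*, "SAVER-Tubes: Sampling-based verification of black-box systems with stochastic reach tubes," arXiv:2612.31599, 2026.

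[7] M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo, and F. Dabbene, "Chance-constrained sets approximation: A probabilistic scaling approach," *Automatica*, vol. 137, 2022.

[8] M. Cleaveland, I. Lee, G. J. Pappas, and L. Lindemann, "Conformal prediction regions for time series using linear complementarity programming," in *Proc. AAAI*, 2024.

[9] B. Song, "Dynamics-shaped ellipsoidal tubes for chance-constrained MPC: Error prediction and the region of attraction," arXiv:2612.15520, 2026.

[10] G. Schildbach, L. Fagiano, C. Frei, and M. Morari, "The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations," *Automatica*, vol. 50, 2014.

[11] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, and J. Lygeros, "On the sample size of random convex programs with structured dependence on the uncertainty," *Automatica*, vol. 60, 2015.

[12] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Math. Program.*, vol. 167, 2018.

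[13] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[14] J. W. Tukey, "Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case," *Ann. Math. Statist.*, vol. 18, 1947.

[15] D. A. S. Fraser, "Sequentially determined statistically equivalent blocks," *Ann. Math. Statist.*, vol. 22, 1951.

[16] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[17] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: New applications and an optimal SVM margin bound," in *Proc. ALT*, 2021.

[18] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, 1947.

[19] G. Samorodnitsky and Y. Shen, "Is the location of the supremum of a stationary process nearly uniformly distributed?" *Ann. Probab.*, vol. 41, 2013.

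[20] A. P. Calderón, "Ergodic theory and translation-invariant operators," *Proc. Nat. Acad. Sci. USA*, vol. 59, 1968.

[21] Z.-D. Bai, H.-K. Hwang, W.-Q. Liang, and T.-H. Tsai, "Limit theorems for the number of maxima in random samples from planar regions," *Electron. J. Probab.*, vol. 6, 2001.
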